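# Nonlinear GMM as a Limit of Linear IV: Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear instrumental variables (IV) model, the objective of the continuously updating GMM estimator (CUE) is a rational function. We ask how much this structure restricts the statistical problem. Take any Gaussian limit experiment for weakly identified GMM with $q$ parameters in a compact set, a continuous moment process, and a known, pointwise nonsingular variance. We show that it is a limit of Gaussian linear IV models with $q$ endogenous regressors and positive definite variance matrices, where the number of instruments may grow. In the limit, the two CUE objectives differ by a random constant. Tests of a point null pass between the models with their level intact, and maximal risks agree in the limit for bounded losses and bounded identification strength. For one parameter, we determine exactly which models can be reached with $k$ instruments. As a consequence, along a suitable curve of first stages, the conditional likelihood ratio test can approximate any continuous power curve on a compact interval that equals the nominal level at the null. If the variance blocks are symmetric, as with independent heteroskedastic observations, or if the condition numbers are bounded, every limit is locally linear along each line.

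**Keywords:** continuously updating GMM, instrumental variables, weak identification, limit experiments, conditional likelihood ratio, linearization.

**JEL codes:** C12, C26, C36.

## 1 Introduction

The linear IV model is usually regarded as the simple case of GMM. Its moments are linear in the coefficient, and under the asymptotics of Staiger and Stock (1997) its nuisance parameter is finite dimensional. With homoskedastic errors this leads to a detailed theory, which includes the conditional likelihood ratio (CLR) test of Moreira (2003) and the power envelopes of Andrews, Moreira, and Stock (2006). Weakly identified nonlinear GMM looks much harder. Its limit is a Gaussian process with an unknown mean function; see Stock and Wright (2000) and Andrews and Mikusheva (2016, 2022).

Much work has gone into extending the homoskedastic theory to general variance matrices. Moreira, Newey, and Sharifvaghefi (2026) show that the algebra survives. The objective of the CUE of Hansen, Heaton, and Yaron (1996) is a ratio of polynomials of degree at most $2k$, where $k$ is the number of instruments, and its global minimum can be computed exactly. They point to nonlinear models as a separate extension. Schlemper and Moreira (2026) use related algebra to invert tests, including tests based on polynomial moments.

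The statistical theory has been more difficult to extend. Andrews (2016) and Moreira, Ridder, and Sharifvaghefi (2026) find large power losses for tests built on the score. Lee (2014) shows that the subvector result of Guggenberger, Kleibergen, Mavroeidis, and Chen (2012) can fail. These examples concern particular procedures. They leave open whether linear IV with a general variance matrix has some other structure that makes it easier than nonlinear GMM.

This paper shows that, when the variance matrix and the number of instruments are unrestricted, it does not. Every Gaussian GMM experiment with a compact parameter set, continuous moments, and a pointwise nonsingular variance is a limit of linear IV experiments with the same number of parameters. The approximating models contain additional coordinates, which become uninformative in the limit. The approximation covers the whole CUE objective, all tests of a point null, and all decision rules with bounded loss. Levels of tests are preserved exactly, with no bound on the nuisance parameter. Power and risk are compared over bounded identification strength. In this sense, a method that is optimal for every linear IV model would also solve weakly identified nonlinear GMM.

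For a scalar coefficient, we also obtain a converse to the rational representation. A model with $r$ moments is a limit of IV models with exactly $k$ instruments if and only if it is rational of some degree $D$, with $k\ge\max(r,D)$ and $k-D$ even. Thus the number of instruments measures how nonlinear a linear IV model can be.

The result carries nonlinear phenomena into linear IV, and we give two examples. First, with enough instruments and a suitable curve of first stages, the CLR test based on the global minimum can have almost any power curve, while the same test based on a restricted search has power near one. This complements the failures of grid search in Moreira and Sharifvaghefi (2026). Second, with only two instruments, no similar overidentification test is consistent uniformly in the variance matrix.

Heteroskedasticity and clustering are often treated together, but here they differ. Clustered data can generate any variance matrix. Independent observations generate matrices with symmetric blocks, and we show that limits of such models are locally linear along every line. The same holds if the condition numbers stay bounded.

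The proofs draw on several existing ideas. Linearizing a matrix polynomial by adding unknowns is classical (Gohberg, Lancaster, and Rodman, 1982). Atiyah and Bott (1964) combine polynomial approximation with linearization, up to trivial summands. Imposing constraints through large weights is a standard least squares device (Van Loan, 1985). A statistical approximation requires more than these tools give directly, because the added moments must carry no information about the coefficient. We arrange this with anticommuting matrices. The argument for symmetric blocks is in the spirit of Loewner realization (Mayo and Antoulas, 2007).

Section 2 defines the models. Section 3 constructs the approximation. Section 4 treats estimation and inference. Section 5 considers restricted variance matrices. The supplemental appendix contains the remaining proofs.

## 2 Problem setup

In the Gaussian linear IV model with $k$ instruments and $q\geq1$ endogenous regressors, we observe a $k\times(q+1)$ matrix $R$, the counterpart of $n^{-1/2}Z'Y$, with

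$$
\operatorname{vec}R\sim\mathcal N(\operatorname{vec}M,\Sigma),\qquad Mb(\beta^*)=0,\qquad b(\beta)=(1,-\beta')'. \tag{1}
$$

The matrix $\Sigma$ is known and positive definite. The restriction says that $M=(\mu\beta^*,\mu)$ for some first stage $\mu$.

Clusters of $q+1$ observations can produce any $\Sigma$. To see this, write $\Sigma=\sum_c\operatorname{vec}(M_c)\operatorname{vec}(M_c)'$. Give cluster $c$ the instruments $\sqrt n\,M_c'$ and the reduced-form errors $\zeta_cI_{q+1}$, with independent standard normal $\zeta_c$.

We next describe a general moment model. Let $H$ be a Euclidean space or $\ell^2$. We observe $X=\theta+\xi$, where $\theta\in H$ and $\xi$ has independent standard normal coordinates. Let $\mathbb S$ be the unit sphere of vectors $b=(b_0,\dots,b_q)'$. For $b\in\mathbb S$, let $F(b)$ be a matrix with $r$ columns in $H$. The moments and their variance are

$$
g(b)=F(b)'X,\qquad \Omega(b)=F(b)'F(b).
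$$

**Assumption 1.** *The map $F$ is continuous, its columns are linearly independent at every $b\in\mathbb S$, and each column is an even or an odd function of $b$. The process $g$ has continuous paths.*

Let $E(b)$ be the column space of $F(b)$, and let $P(b)$ be the orthogonal projection onto it. Both depend only on the line through $b$. We identify $\beta$ with the line through $b(\beta)$, include the lines at infinity, and write $P(\beta)$ when convenient. The model restriction and the CUE objective are

$$
P(\beta^*)\theta=0,\qquad Q(b)=g(b)'\Omega(b)^{-1}g(b)=\|P(b)X\|^2. \tag{2}
$$

We call $\|\theta\|$ the strength.

This framework contains the limit experiment of Andrews and Mikusheva (2022). There, a continuous Gaussian process $g$ is observed on a compact set $\Theta\subset\mathbb R^q$. Its mean lies in the reproducing kernel Hilbert space of its covariance and vanishes at $\beta^*$. Identifying that space with $H$ gives $g=F'X$ on $\Theta$, and observing $g$ is equivalent to observing $X$.

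If the variance is nonsingular on $\Theta$, such a model extends to one satisfying Assumption 1. Apply a bounded linear extension operator to the paths (Dugundji, 1951). Then add $r$ new coordinates of $X$, multiplied by the distance to $\Theta$ in the space of lines. The moments on $\Theta$ are unchanged.

Linear IV is the case in which $F$ is linear. Let $\mathbf A$ be an injective linear map from $\mathbb R^{k(q+1)}$ to a Hilbert space $\bar H$, and set

$$
A(b)=\mathbf A(b\otimes I_k),\qquad \Sigma=\mathbf A'\mathbf A,\qquad \operatorname{vec}R=\mathbf A'\bar X,
$$

where $\bar X$ is white noise on $\bar H$ with mean $\vartheta$. Then $Rb=A(b)'\bar X$. If $P_A(b)$ is the projection onto the columns of $A(b)$, the restriction in (1) is $P_A(\beta^*)\vartheta=0$. The usual CUE objective is $Q_A(b)=\|P_A(b)\bar X\|^2$. We define the strength of the IV model as $\|\Sigma^{-1/2}\operatorname{vec}M\|$, which is at most $\|\vartheta\|$.

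To compare the two models, let

$$
\bar H=H\oplus\mathbb R^m\oplus\mathbb R^l,\qquad \bar X=(X,S,T),\qquad \bar P(b)=P(b)\oplus I_m\oplus0 .
$$

Under $\bar P$, the mean of $S$ is zero and the mean of $T$ is free, whatever the coefficient. Neither is informative about it. We say that an IV model with $k=r+m$ instruments is *$\varepsilon$-close* to $F$ if it has a representation on $\bar H$ such that

$$
\sup_{b\in\mathbb S}\|P_A(b)-\bar P(b)\|_{\mathrm{HS}}\le\varepsilon, \tag{3}
$$

$$
\mathbb E_\vartheta\sup_{b\in\mathbb S}\left|Q_A(b)-Q(b)-\|S\|^2\right|\le\varepsilon(1+\|\vartheta\|^2)\quad\text{for all }\vartheta\in\bar H. \tag{4}
$$

Here HS denotes the Hilbert–Schmidt norm. In a space of fixed finite dimension $N$, uniform convergence of projections also gives convergence in the sense of (4), because $\mathbb E_\vartheta\|\bar X\|^2=N+\|\vartheta\|^2$.

## 3 Linear representation of moment models

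### 3.1 A polynomial example

Let $q=1$ and $g(\beta)=\sum_{i=0}^d\beta^ig_i$, where $d\ge2$. Suppose the $g_i$ are jointly normal with means $\gamma_i$ and a nonsingular joint variance. Take independent normal vectors $S_1,\dots,S_{d-1}$ with identity variance, and put $S_0=0$. For $t>0$, consider the linear moments

$$
g_i+tS_i-\beta tS_{i+1}\quad(0\le i\le d-2),\qquad g_{d-1}+tS_{d-1}+\beta g_d .
$$

They define an IV model with $rd$ instruments and a positive definite variance matrix. Solving backward shows that they have mean zero at $\beta$ if and only if

$$
\sum_{i=0}^d\beta^i\gamma_i=0\qquad\text{and}\qquad \mathbb ES_i=-\frac1t\sum_{j\ge i}\beta^{j-i}\gamma_j\quad(1\le i\le d-1).
$$

The IV model therefore has the same parameter space as the polynomial model. Its data are the polynomial data together with $S$, and the information in $S$ vanishes as $t\to\infty$. We now generalize this construction.

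### 3.2 Constraints through large variances

Let $H=\mathbb R^N$ and $k=r+m$. A *linearization* of $F$ consists of an $N\times k$ matrix $L(b)$ and an $m\times k$ matrix $K(b)$, both linear in $b$, and a continuous $k\times r$ matrix $W(b)$, such that

$$
\operatorname{rank}K(b)=m,\qquad K(b)W(b)=0,\qquad L(b)W(b)=F(b)\qquad\text{for all }b\in\mathbb S. \tag{5}
$$

Given a linearization, define

$$
A_t(b)=\begin{pmatrix}L(b)\\ tK(b)\\ t^{-1}(b\otimes I_k)\end{pmatrix}.
$$

The last block makes the variance matrix at least $t^{-2}I$, so it is positive definite.

Since $F$ has rank $r$, the columns of $W$ form a basis of the kernel of $K$. With $V=K'(KK')^{-1}$, the square matrix $(W,V/t)$ is therefore invertible. Uniformly on $\mathbb S$,

$$
A_t(b)\,\bigl(W(b),V(b)/t\bigr)=\begin{pmatrix}F(b)&0\\0&I_m\\0&0\end{pmatrix}+O(1/t).
$$

The limit has full column rank on the compact set $\mathbb S$. Hence the projections converge uniformly to $\bar P$. The dimensions do not depend on $t$, and we obtain the following result.

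**Lemma 1.** *If $F$ has a linearization with $k$ columns, then for every $\varepsilon>0$ some IV model with $k$ instruments is $\varepsilon$-close to $F$.*

The rank condition in (5) is what makes the added moments uninformative. It ensures that they span the same space $\mathbb R^m$ at every $b$. When $q>1$, the natural linear relations among monomials are redundant and violate this condition. We use different relations.

Let $p=2^q$. There are real symmetric $p\times p$ matrices $C_0,\dots,C_q$ with

$$
C_aC_c+C_cC_a=2\delta_{ac}I_p .
$$

To construct them, start with the scalar $1$. At each step, replace every existing matrix $C$ by $\left(\begin{smallmatrix}C&0\\0&-C\end{smallmatrix}\right)$ and adjoin $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. The matrix $C(b)=\sum_ab_aC_a$ satisfies $C(b)^2=I_p$ on $\mathbb S$. For a fixed unit vector $e$, symmetry gives $e'C_aC_ce=\delta_{ac}$.

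Suppose the entries of $F$ are homogeneous polynomials of degree $2d+1$. Begin with unknowns $v\in\mathbb R^r$. Let $x$ be a linear form, with constant coefficients, in the unknowns introduced so far. Choose an index $a$, introduce new unknowns $y\in\mathbb R^p$, and impose

$$
C(b)y-b_axe=0. \tag{6}
$$

These equations are linear in $b$ and linear in the unknowns. On $\mathbb S$, their unique solution is $y=b_axC(b)e$. It satisfies

$$
e'C_cy=b_ab_cx\qquad\text{for every }c .
$$

Thus one step makes $b_ab_cx$ available as a linear form with constant coefficients.

After finitely many steps, each coordinate of $v$ times each monomial of degree $2d$ is such a form. Collect all unknowns in $w$ and all equations (6) in $K(b)w=0$. The columns of $K(b)$ belonging to the new unknowns form a block triangular matrix with diagonal blocks $C(b)$. Hence $K(b)$ has full row rank, and the solutions are $w=W(b)v$ with $W$ continuous.

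Every monomial of degree $2d+1$ is some $b_a$ times a monomial of degree $2d$. So $F(b)v=L(b)W(b)v$ for a matrix $L(b)$ that is linear in $b$. This proves the second lemma.

**Lemma 2.** *If $H$ is finite dimensional, Assumption 1 holds, and the entries of $F$ are homogeneous polynomials of a common odd degree, then $F$ has a linearization.*

### 3.3 Approximation of a general model

Three reductions bring any model satisfying Assumption 1 within the scope of Lemma 2.

First, we make $H$ finite dimensional. Let $F_N$ retain the first $N$ coordinates of $F$. The range of $F$ is compact, so $F_N\to F$ uniformly. For large $N$, the matrix $F_N(b)$ has rank $r$ everywhere. Moreover, $\Omega_N^{-1}\to\Omega^{-1}$ uniformly, and $P_N\to P$ uniformly in Hilbert–Schmidt norm.

The process $G=F'\xi$ is a Gaussian element of $C(\mathbb S,\mathbb R^r)$. By Fernique's theorem, $\mathbb E\sup_b\|G(b)\|^2<\infty$. Its conditional expectation given $\xi_1,\dots,\xi_N$ is $G_N=F_N'\xi$. Martingale convergence in Banach spaces gives $\mathbb E\sup_b\|G(b)-G_N(b)\|^2\to0$. Since $g-g_N=(F-F_N)'\theta+G-G_N$, the Cauchy–Schwarz inequality yields

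$$
\mathbb E_\theta\sup_b|Q(b)-Q_N(b)|\le\varepsilon_N(1+\|\theta\|^2),\qquad\varepsilon_N\to0 .
$$

Fix $N$ so that this step contributes at most $\varepsilon/3$ to (3) and (4).

Second, we make all columns odd. Add $m_0$ coordinates to $S$, and append their unit vectors to $F_N$ as constant columns. Choose $m_0$ so that the number of even columns is a multiple of $p$. Multiply each group of $p$ even columns on the right by $C(b)$. This leaves the column space unchanged and makes every column odd.

Third, we approximate this matrix uniformly on $\mathbb S$ by a polynomial matrix. Taking the odd part of the polynomial does not increase the error. Multiplying its terms by powers of $b'b$ makes it homogeneous of one odd degree without changing its values on $\mathbb S$. A close enough approximation has full column rank. Because the dimension $N+m_0$ is fixed, we can make this step contribute at most $\varepsilon/3$.

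Finally, apply Lemmas 1 and 2 to the polynomial model with tolerance $\varepsilon/3$. Adding the three errors establishes our main result.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there is a linear IV model with $q$ endogenous regressors, finitely many instruments, and a positive definite variance matrix that is $\varepsilon$-close to $F$.*

### 3.4 The number of instruments

For a scalar coefficient, the limits with a given number of instruments can be described exactly. Call $F$ *rational* if $E(b)$ has a basis of homogeneous polynomial vectors that are linearly independent at every nonzero complex $b$. Its *degree* $D$ is the sum of their degrees. Section S-1 shows that $D$ does not depend on the basis and proves the following theorem.

**Theorem 2.** *Let $q=1$, fix $k$, and suppose Assumption 1 holds. There are IV models with $k$ instruments that are $\varepsilon$-close to $F$ for every $\varepsilon>0$ if and only if $F$ is rational, $k\ge\max(r,D)$, and $k-D$ is even.*

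For example, two instruments suffice for the moment $X_1-\beta^2X_2$, whose Jacobian vanishes at zero and which never identifies the sign of $\beta$.

## 4 Estimation and inference

### 4.1 Tests and decision rules

Suppose that $A$ is $\varepsilon$-close to $F$ with $\varepsilon<1$, and fix a null value $\beta_0$. Rotating through the principal angles between two subspaces (Davis and Kahan, 1970) gives an orthogonal map $U$ of $\bar H$ such that $U-I$ has finite rank and

$$
UP_A(\beta_0)U'=\bar P(\beta_0),\qquad\|U-I\|\le\sqrt2\,\varepsilon .
$$

Indeed, the largest angle $\phi$ satisfies $\sin\phi\le\varepsilon$, and $\|U-I\|=2\sin(\phi/2)$.

Given data $X$ from the moment model, draw independent standard normal $S$ and $T$, and report $\operatorname{vec}R=\mathbf A'U'\bar X$. Write $\bar\theta=(\theta,0,0)$. If $P(\beta_0)\theta=0$, then $P_A(\beta_0)U'\bar\theta=0$, so the IV null holds exactly. If $P(\beta)\theta=0$ for a general $\beta$, then $(I-P_A(\beta))\bar\theta$ satisfies the IV restriction at $\beta$. It has norm at most $\|\theta\|$ and lies within $(1+\sqrt2)\varepsilon\|\theta\|$ of $U'\bar\theta$.

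Conversely, given IV data $R$, draw independent white noise $\bar\xi$ and form

$$
\bar X=\mathbf A\Sigma^{-1}\operatorname{vec}R+(I-\mathbf A\Sigma^{-1}\mathbf A')\bar\xi .
$$

This is white noise with mean $\vartheta=\mathbf A\Sigma^{-1}\operatorname{vec}M$, and $\|\vartheta\|$ is the IV strength. Report the $H$-component of $U\bar X$. If $P_A(\beta_0)\vartheta=0$, then $\bar P(\beta_0)U\vartheta=0$, so the null again holds exactly. If $P_A(\beta)\vartheta=0$, then $U\vartheta$ lies within $(1+\sqrt2)\varepsilon\|\vartheta\|$ of $(I-\bar P(\beta))\vartheta$. The $H$-component of the latter satisfies (2) at $\beta$ and has norm at most $\|\vartheta\|$.

White noise laws whose means differ by $\Delta$ are within $\|\Delta\|/\sqrt{2\pi}$ in total variation. Since $1+\sqrt2<\sqrt{2\pi}$, we have proved the following theorem.

**Theorem 3.** *Suppose that $A$ is $\varepsilon$-close to $F$ with $\varepsilon<1$, and fix $\beta_0$. In each direction between the two models, there is a randomized transformation of the data with the following properties.*

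*(i) Every distribution with coefficient $\beta_0$ is mapped exactly to a distribution with coefficient $\beta_0$.*

*(ii) Every distribution with coefficient $\beta$ and strength $\rho$ is mapped to within $\varepsilon\rho$, in total variation, of a distribution with coefficient $\beta$ and strength at most $\rho$.*

*Consequently, a level-$\alpha$ test of $\beta^*=\beta_0$ in either model gives a level-$\alpha$ test in the other, and similar tests remain similar. For a loss in $[0,1]$ that depends on the action and $\beta$, transferring a decision rule raises its maximal risk at each $\beta$, over strengths at most $\rho$, by no more than $\varepsilon\rho$.*

For testing a point null, one endogenous regressor suffices whatever the value of $q$. Let $\psi$ be a continuous, even map from the circle onto $\mathbb S$, that is, a closed space-filling curve, which sends the coefficient $0$ to $\beta_0$. The scalar model $F\circ\psi$ satisfies Assumption 1. It has the same null distributions, the same set of admissible means, and the same minimum of the objective as $F$. Theorems 1 and 3 apply to it.

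### 4.2 CUE and the CLR test

For a closed search set $\Theta$ containing $\beta_0$, let

$$
LR(X)=Q(\beta_0)-\min_{\beta\in\Theta}Q(\beta).
$$

With independent white noise $\xi^*$, set $X^\circ=X+P(\beta_0)(\xi^*-X)$. The conditional $p$-value of Andrews and Mikusheva (2016) is

$$
\Pr\{LR(X^\circ)\ge LR(X)\mid X\}.
$$

In the IV model the same construction uses $\bar X^*=\bar X+P_A(\beta_0)(\bar\xi^*-\bar X)$ and gives the CLR test.

Let $\bar X$ have mean $\bar\theta=(\theta,0,0)$, let $\xi^*$ be the $H$-component of $\bar\xi^*$, and write $\bar X^*=(X^*,S^*,T^*)$. Then $\bar X^*$ is white noise whose mean has norm at most $\|\theta\|$, so (4) applies to it. Also, $X^*-X^\circ$ is the $H$-component of $(P_A(\beta_0)-\bar P(\beta_0))(\bar\xi^*-\bar X)$. Displaying the data as an argument, we have

$$
\begin{aligned}
\mathbb E\sup_b\left|Q_A(b;\bar X)-\|S\|^2-Q(b;X)\right|&\le\varepsilon(1+\|\theta\|^2),\\
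\mathbb E\sup_b\left|Q_A(b;\bar X^*)-\|S^*\|^2-Q(b;X^*)\right|&\le\varepsilon(1+\|\theta\|^2),\\
\mathbb E\sup_b\left|Q(b;X^*)^{1/2}-Q(b;X^\circ)^{1/2}\right|^2&\le\varepsilon^2(2+\|\theta\|^2).
\end{aligned}\tag{7}
$$

The terms $\|S\|^2$ and $\|S^*\|^2$ cancel from the LR statistics. As $\varepsilon\to0$, the observed and simulated IV statistics therefore converge in probability to $LR(X)$ and $LR(X^\circ)$. If these limits are almost surely distinct, the indicators comparing them converge in $L^1$. So do their conditional expectations, which are the $p$-values.

Replacing the mean $\bar\theta$ by $(I-P_A(\beta^*))\bar\theta$ makes the IV restriction hold exactly. It changes the distribution by at most $\varepsilon\|\theta\|$ in total variation. Together with the continuous mapping theorem, this gives the next result.

**Theorem 4.** *Suppose Assumption 1 holds, $P(\beta^*)\theta=0$, and $A_j$ is $\varepsilon_j$-close to $F$ with $\varepsilon_j\to0$. Give the IV data the mean $\operatorname{vec}M_j=\mathbf A_j'(I-P_{A_j}(\beta^*))\bar\theta$, so that their true coefficient is $\beta^*$. Then:*

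*(i) $Q_{A_j}(\cdot)-Q_{A_j}(\beta_0)$ converges in distribution to $Q(\cdot)-Q(\beta_0)$ in the uniform norm, and the LR statistic converges in distribution.*

*(ii) If $Q$ almost surely has a unique minimizer over $\Theta$, the CUE over $\Theta$ converges in distribution to it.*

*(iii) If $\Pr\{LR(X)=LR(X^\circ)\}=0$, the CLR $p$-value converges in distribution to the conditional $p$-value of the moment model.*

### 4.3 Two consequences for linear IV

Maximum likelihood can behave badly in nonlinear models, as in Ferguson (1982), because remote parameter values may fit the noise. The following proposition, proved in Section S-2, brings this mechanism into linear IV.

**Proposition 1.** *Let $\alpha\in(0,1)$ and $\delta>0$. Let $\pi:[-1,1]\to[0,1]$ be continuous with $\pi(0)=\alpha$. There are a number of instruments $k$, a positive definite $\Sigma$, and first stages $\mu(\beta)$ for model (1) with $q=1$, such that the following hold at $(\beta,\mu(\beta))$ for every $\beta\in[-1,1]$.*

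*(i) With global minimization, the level-$\alpha$ CLR test of $\beta^*=0$ has rejection probability within $\delta$ of $\pi(\beta)$. The CUE lies in $[2,3]$ with probability at least $1-\delta$.*

*(ii) With minimization over $[-1,1]$, the test has power at least $1-\delta$ whenever $|\beta|\ge\delta$. The CUE lies within $\delta$ of $\beta$ with probability at least $1-\delta$.*

The number of instruments depends on $\delta$ and $\pi$, so this does not conflict with power guarantees for fixed $k$.

The second consequence needs only two instruments. Moreira, Newey, and Sharifvaghefi (2026) test the overidentifying restrictions with a conservative $\chi^2_k$ critical value. One might hope to improve on this with a similar test, as conditioning does for tests on $\beta$.

For the moment $X_1-\beta^2X_2$, however, the overidentifying restriction is the inequality $\theta_1\theta_2\ge0$, and similarity is known to be costly for inequalities (Andrews, 2012). Section S-3 uses this model to prove the following result.

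**Proposition 2.** *Let $k=2$ and $q=1$. For every $c>0$, $\delta>0$, and $\alpha\in(0,1)$, there are a positive definite $\Sigma$ and a mean $M$ with the following properties. The Mahalanobis distance from $M$ to the set of means satisfying (1) for some $\beta^*$ is at least $c$. Every test that is similar on that set at level $\alpha$, and in particular every unbiased level-$\alpha$ test, has power at most $\alpha+\delta$ at $M$.*

The square root of the overidentification statistic is the Mahalanobis distance from $R$ to that set. By the triangle inequality, the conservative test has power tending to one as $c\to\infty$, uniformly in $\Sigma$.

## 5 Heteroskedasticity and bounded condition numbers

With independent observations, $\Sigma=n^{-1}\sum_i\mathbb E[v_iv_i'\mid Z]\otimes z_iz_i'$, where $v_i$ is the vector of reduced-form errors. Every $k\times k$ block of this matrix is symmetric. The matrices constructed in Section 3 need not have this property, and their condition numbers diverge.

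Nearly singular designs are familiar in this literature. The CLR simulations of Moreira, Newey, and Sharifvaghefi (2026) use a condition number of about $10^{14}$. The next theorem, proved in Section S-4, shows that Theorem 1 requires both asymmetric blocks and near singularity.

**Theorem 5.** *Suppose Assumption 1 holds. Let $A_j$ be IV models such that $P_{A_j}(\beta)-\bar P(\beta)\to0$ in operator norm for each $\beta$ near a finite $\beta_0$, where $m$ and $l$ may depend on $j$. Suppose that either*

*(a) all blocks of every $\Sigma_j$ are symmetric, or*

*(b) the condition numbers of the $\Sigma_j$ are bounded.*

*Then for each $u\in\mathbb R^q$ there are matrices $F_0$ and $F_1$, each with $r$ columns, such that $E(\beta_0+su)$ is the column space of $F_0+sF_1$ for all small $s$. In case (a), $F_0'F_1$ can be taken symmetric.*

For example, the moment $X_1-\beta^2X_2$ is not a limit under (a) or (b), however many instruments are used. Its column space has slope $-\beta^2$, which is not a ratio of affine functions.

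## 6 Conclusion

With unrestricted variance matrices and numbers of instruments, Gaussian linear IV models approximate every Gaussian moment model satisfying Assumption 1. The approximation applies to the CUE objective, to tests of a point null, and to bounded risks over bounded strength. With one endogenous regressor, the number of instruments bounds the degree of the attainable models.

An optimality theory that is simpler than the one for nonlinear GMM must therefore use something beyond linear moments. Our results identify three such restrictions: a fixed number of instruments, symmetric variance blocks, and bounded condition numbers. All of our statements concern Gaussian experiments with known variance. The smallest number of instruments needed when $q>1$ remains open.

## Supplemental appendix

### S-1 Proof of Theorem 2

Let $\omega_F(b)$ be the exterior product of a basis as in Section 3.4. It is homogeneous of degree $D$, and its coordinates have no common nonconstant factor. Any polynomial vector proportional to it is therefore a polynomial multiple of it. In particular, $D$ does not depend on the basis.

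*Sufficiency.* Conditions (3) and (4) depend only on $P$, so take $F$ to be this basis. Suppose $r_1$ of its columns have positive degree. Subtracting their projections on the constant columns, we may assume that the two groups are orthogonal.

For a column $f(b)=\sum_{i=0}^db_0^{d-i}b_1^if_i$ with $d\ge1$, introduce unknowns $w_0,\dots,w_{d-1}$ and the equations

$$
b_1w_{i-1}-b_0w_i=0,\qquad 1\le i\le d-1 .
$$

These have rank $d-1$ at every $b\ne0$. Their kernel is spanned by $w_i=b_0^{d-1-i}b_1^i$, at which

$$
b_0\sum_{i<d}f_iw_i+b_1f_dw_{d-1}=f(b).
$$

Combining these blocks gives a linearization of the nonconstant columns with $D$ unknowns.

Append $(k-D)/2$ diagonal blocks $\left(\begin{smallmatrix}b_0&b_1\\b_1&-b_0\end{smallmatrix}\right)$ to $K$, with zero columns in $L$ and zero rows in $W$. Lemma 1 gives IV models with $k$ instruments. Their limit is the span of the nonconstant columns plus $k-r_1$ constant orthogonal directions. Since $k\ge r$, we can identify $r-r_1$ of these directions with the span of the constant columns. The other $k-r$ form $S$.

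*Necessity.* Let $A_j$ have $k$ instruments and be $\varepsilon_j$-close to $F$, with $\varepsilon_j\to0$. Then $m=k-r\ge0$. Embed all the spaces $\bar H$ in $H\oplus\mathbb R^m\oplus\ell^2$.

Let $\omega_j(b)$ be the exterior product of the columns of $A_j(b)$. It is homogeneous of degree $k$. By (3), its direction converges, up to sign, to that of the exterior product of a basis of $E(b)\oplus\mathbb R^m$.

Fix $k+1$ pairwise nonproportional points of $\mathbb S$, and scale $\omega_j$ so that its largest norm at these points is one. Along a subsequence, its values at these points converge. By interpolation, $\omega_j$ converges to a nonzero homogeneous polynomial of degree $k$.

This limit equals $\omega(b)\wedge\iota$, where $\iota$ is the exterior product of a basis of $\mathbb R^m$ and $\omega(b)$ is a multiple of the exterior product of a basis of $E(b)$. Its factor $\omega$ has coefficients in $\bigwedge^rH_0$, where $H_0$ is the finite-dimensional sum of the spaces $E(b)$ at the interpolation points. Wherever $\omega(b)\ne0$,

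$$
E(b)=\{x\in H_0:x\wedge\omega(b)=0\}.
$$

The kernel of a polynomial matrix in one variable, over the field of rational functions, has a minimal polynomial basis (Forney, 1975). Once its columns are homogenized, they are independent at every nonzero complex $b$. Such a basis spans $E(b)$ at all but finitely many points, and hence everywhere by continuity. So $F$ is rational.

Since $\omega$ is a polynomial multiple of $\omega_F$, we have $k\ge D$. Finally, when $\varepsilon_j<1$, the inner product of $\omega_j(b)$ and $\omega_F(b)\wedge\iota$ never vanishes on the circle. It is homogeneous of degree $k+D$, so $k+D$ is even. ∎

### S-2 Proof of Proposition 1

By uniform approximation, we may assume that $\pi$ is smooth with values in $(0,1)$. Put

$$
s(\beta)=\sqrt2\,\{\Phi^{-1}(\pi(\beta))-\Phi^{-1}(\alpha)\},
$$

so that $s(0)=0$.

*A nonlinear regression.* For a large integer $\nu$, let $d=\nu^3$ and $a=\sqrt{d/2}$. Define a continuous closed curve $f$ in $\mathbb R\times\mathbb R\times\mathbb R^d$ by

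$$
f(\beta)=(\nu\beta,s(\beta),0)\ \text{ on }[-1,1],\qquad f(\beta)=(0,a,h(\beta))\ \text{ on }[2,3].
$$

Here $h(2)=h(3)=0$, and $h$ passes within distance one of every point in the ball of radius $2\sqrt d$. On the two remaining arcs of the projective line, $f$ follows straight segments.

Let $X_0=(X_1,X_2,X_3)=f(\beta)+(\xi_1,\xi_2,\xi_3)$ with $\beta\in[-1,1]$, and use the objective $\|X_0-f(\cdot)\|^2$. The following statements hold uniformly in $\beta$ as $\nu\to\infty$.

Outside $[2,3]$, the objective is at least $\|X_3\|^2=d+o_p(d)$. With probability tending to one, its minimum on $[2,3]$ is within one of

$$
X_1^2+(X_2-a)^2=d/2+o_p(d).
$$

Hence the global minimizers lie in $[2,3]$, with a gap in the objective that diverges in probability. Since $f(0)=0$ and $2a=\sqrt{2d}$,

$$
\frac{LR-d/2}{\sqrt{2d}}=X_2+\frac{\|X_3\|^2-d}{\sqrt{2d}}+o_p(1)\ \overset{d}{\longrightarrow}\ \mathcal N(s(\beta),2).
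$$

The level-$\alpha$ LR test has limiting power $\Phi\bigl(s(\beta)/\sqrt2+\Phi^{-1}(\alpha)\bigr)=\pi(\beta)$.

Now restrict the search to $[-1,1]$. For $|\tilde\beta-\beta|\ge\delta$, the objective at $\tilde\beta$ exceeds its value at $\beta$ by at least

$$
(\nu\delta-|\xi_1|)_+^2-\xi_1^2-\xi_2^2,
$$

which diverges. Under the null, the restricted LR statistic is at most $\xi_1^2+\xi_2^2$, so its critical value is bounded.

Fix $\nu$ so that the conclusions of the proposition hold in this regression with probability errors at most $\delta/2$. We may also require both gaps in the objective to be at least one on the relevant events.

For either search set,

$$
LR(x)=\max_{\tilde\beta}\{2x'f(\tilde\beta)-\|f(\tilde\beta)\|^2\}
$$

is convex and nonnegative, with $LR(0)=0$. Its positive level sets lie in boundaries of convex sets. Its zero set lies in the hyperplane orthogonal to the derivative of $f$ at $0$. Thus $LR$ has a continuous distribution. The $p$-value is uniform under the null, and by absolute continuity it has no atom under any mean.

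*Passage to linear IV.* For $\eta>0$, consider the moment model

$$
F_\eta(b)=\begin{pmatrix}I_{d+2}\\-\eta f(b)'\end{pmatrix},\qquad\theta=(f(\beta),1/\eta).
$$

It satisfies Assumption 1 and has true coefficient $\beta$. Write $X=(X_0,1/\eta+\zeta)$. The moments are $X_0-(1+\eta\zeta)f(b)$, with variance $I+\eta^2f(b)f(b)'$. Since $f(0)=0$, the simulated data $X^\circ$ replace $X_0$ by an independent standard normal vector $\xi_0^*$.

As $\eta\to0$, the observed and simulated objectives converge uniformly to $\|X_0-f(\cdot)\|^2$ and $\|\xi_0^*-f(\cdot)\|^2$.

By Theorem 1, choose an IV model that is $\eta^3$-close to $F_\eta$. Since $\|\theta\|=O(1/\eta)$, the bounds in (7) tend to zero uniformly in $\beta$. Up to additive constants, the two IV objectives therefore have the same limits, uniformly in $\beta$. The statements about minimizers follow from the gaps.

The argument following (7) gives convergence of the $p$-values along every convergent sequence of true values. Hence the rejection probabilities converge uniformly on $[-1,1]$.

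Define $\mu(\beta)$ by the mean used in Theorem 4. This changes all probabilities by $O(\eta^2)$. Taking $\eta$ small completes the proof. ∎

### S-3 Proof of Proposition 2

Let $F(b)=(b_0^2,-b_1^2)'$, which has degree two. Section S-1 and Lemma 1 give two-instrument models $A_j$, represented on one finite-dimensional space $\bar H$, with $P_{A_j}\to\bar P$ uniformly.

Take $\theta^1=(2c,-2c)$ and $\operatorname{vec}M_j=\mathbf A_j'\bar\theta^1$. The Mahalanobis distance from $M_j$ to the null set is

$$
\min_{b}\|P_{A_j}(b)\bar\theta^1\|\ \longrightarrow\ \min_{b\in\mathbb S}\frac{2c}{\sqrt{b_0^4+b_1^4}}=2c .
$$

Suppose that for infinitely many $j$ there is a similar test $\varphi_j$ with power above $\alpha+\delta$ at $M_j$. Regard these tests as functions of $\bar X$, and let $\varphi$ be a weak-star subsequential limit.

If $\theta$ has two positive coordinates, then $P(\beta)\theta=0$ for some finite $\beta$. The means $(I-P_{A_j}(\beta))\bar\theta$ satisfy the IV null and converge to $\bar\theta$. Hence $\mathbb E_{\bar\theta}\varphi=\alpha$.

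The function $\theta\mapsto\mathbb E_{\bar\theta}\varphi$ is real analytic on $\mathbb R^2$ and constant on an open quadrant. It therefore equals $\alpha$ everywhere. This contradicts $\mathbb E_{\bar\theta^1}\varphi\ge\alpha+\delta$, so any sufficiently large $j$ has the required properties.

Unbiased tests are similar because power is continuous and the null set has empty interior. ∎

### S-4 Proof of Theorem 5

Write $P_s=P(\beta_0+su)$ and $E_s=E(\beta_0+su)$. Restrict $s$ to a neighborhood of zero on which the assumed convergence holds and $\|P_s-P_0\|<1/4$. Then $E_s=\{x+G(s)x:x\in E_0\}$, where

$$
G(s)=(I-P_0)P_sP_0\,(P_0P_sP_0+I-P_0)^{-1}.
$$

The map $G$ is continuous and $G(0)=0$. Replacing $P$ by $\bar P$ only extends $G$ by zero. If $G_j$ is defined in the same way from $P_{A_j}$, then $\|G_j(s)-G(s)\|\to0$ for each $s$.

Multiply $A_j$ on the right by the inverse square root of its moment variance at $\beta_0$. This preserves column spaces and symmetry of the blocks. It also makes $A_j(b(\beta_0))$ an isometry, which we use to identify $\mathbb R^k$ with its range. Then

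$$
A_j(b(\beta_0+su))=(I+sB_j)+s\Gamma_j,
$$

where $B_j$ acts on that range and $\Gamma_j$ maps it into its orthogonal complement. In case (a), $B_j$ is symmetric. In case (b), $\|B_j\|\le\sqrt\kappa\,\|u\|$, where $\kappa$ bounds the condition numbers.

By the definition of $G_j$, we have $G_j(s)(I+sB_j)=s\Gamma_j$. For $s\ne0$, this gives

$$
B_j'G_j(s)'=\Gamma_j'-s^{-1}G_j(s)' . \tag{8}
$$

Take finitely many nonzero $s_i$ and vectors $y_i\in H$ with $\sum_iy_i=0$. Put

$$
x=\sum_iG(s_i)'y_i,\qquad\tilde x=-\sum_is_i^{-1}G(s_i)'y_i .
$$

These pairs form a linear subspace of $E_0\times E_0$. Let $\mathcal D$ be the space of their first components. By (8), the corresponding vectors for $G_j$ satisfy $\tilde x_j=B_j'x_j$, and they converge to $\tilde x$ and $x$.

We claim that $\tilde x$ is a linear function of $x$. In case (b), this follows from the limiting inequality $\|\tilde x\|\le\sqrt\kappa\,\|u\|\,\|x\|$.

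In case (a), any two pairs $(x,\tilde x)$ and $(z,\tilde z)$ satisfy

$$
\tilde x'z=x'\tilde z . \tag{9}
$$

The space $\mathcal D$ contains $G(s)'y-G(\tilde s)'y$ and is finite dimensional. Letting $\tilde s\to0$ shows that it contains every $G(s)'y$, and therefore every $\tilde x$. If $x=0$, then (9) makes $\tilde x$ orthogonal to $\mathcal D$, so $\tilde x=0$. This proves the claim, and (9) shows that the resulting map on $\mathcal D$ is symmetric.

Write $\tilde x=B'x$, and extend $B'$ by zero on the orthogonal complement of $\mathcal D$ in $E_0$. Applying this relation to the two terms $(s,y)$ and $(\tilde s,-y)$ shows that $(s^{-1}I+B')G(s)'$ does not depend on $s$. Call it $\Gamma'$. Then

$$
G(s)(I+sB)=s\Gamma,
$$

and $\Gamma$ maps $E_0$ into its orthogonal complement.

For small $s$, the matrix $I+sB$ is invertible, so $E_s$ is the image of $E_0$ under $I+s(B+\Gamma)$. Let $F_0$ be an orthonormal basis of $E_0$, and set $F_1=(B+\Gamma)F_0$. Then $F_0'F_1=F_0'BF_0$, which is symmetric in case (a). ∎
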